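# GAMMA MINIMAX MULTIPLE DECISIONS FROM CONTAMINATED SAMPLES

Claude

*Autonomous unpublished manuscript*

Multiple decision problems are considered in which $n$ independent observations come from an $\varepsilon$-contaminated version of one of $k$ distributions. The $\Gamma$-minimax risk is found up to a factor $1+o(1)$, and rules which attain it are constructed. Huber's least favorable pair is replaced by a finite set of distributions which does not depend on the sample size, the loss or the prior. This holds for classification whenever the hypotheses are disjoint, and for every finite decision problem at almost all such contamination levels. Bayes rules for finite models, however, need not be robust. For three or more normal means and small $\varepsilon$, every Bayes classifier whose prior has a bounded number of atoms misses the $\Gamma$-minimax risk by an exponential factor.

Key Words: $\varepsilon$-contamination, least favorable prior, large deviations.

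## 1. INTRODUCTION

An experimenter who must decide among $k$ distributions can seldom trust every observation. Suppose each observation is, with probability $\varepsilon$, drawn from an unknown distribution. If the $k$ hypotheses have prior probabilities but the contaminations do not, the natural goal is a $\Gamma$-minimax rule, one which minimizes the largest Bayes risk consistent with this information.

Two cases are understood. For $k=2$, Huber (1965) found a pair of distributions which is least favorable for every sample size, loss and prior (see also Huber and Strassen (1973)). Berger (1978) took up Huber's question about more than two hypotheses. He contaminated the data vector as a whole, which amounts to $n=1$, and gave conditions under which the ordinary Bayes rule is $\Gamma$-minimax and a $k$-point prior is least favorable. In both cases the problem is solved by the Bayes rule of a small finite model.

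No comparable solution has been available for $k\ge3$ and $n$ separately contaminated observations; see Fauß, Zoubir and Poor (2021, Section VI). Pairwise tests can be combined into nearly optimal classifiers (Goldenshluger, Juditsky and Nemirovski (2015)), but this does not identify the $\Gamma$-minimax risk or a least favorable prior. Without contamination, the exponential rate of the risk was found by Krafft and Puri (1974) for classification, by Mishra, Nussbaum and Wilde (2023) for excluding one hypothesis, and by Park and Lee (2026) for general finite losses.

There are two main results in this paper. Theorem 3.1 solves the contaminated problem asymptotically, for general finite losses and including the constant. The $\Gamma$-minimax risk has order $n^{-d/2}e^{-nC}$ and is asymptotic to the value of a finite concave program. That program divides each prior probability among finitely many fixed contaminations, one for each group of rival hypotheses. A no-tie condition is required. It is automatic for classification, holds at almost all contamination levels for every loss, and cannot simply be dropped.

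Theorem 4.1 shows that the exact structure found by Huber and Berger does not survive. Although a finite model determines the risk, it can happen that no Bayes rule for a model of bounded size has even the right exponential rate. Exactly least favorable priors must then have unboundedly many atoms as $n\to\infty$. This occurs in Berger's own example of three normal distributions.

Section 2 constructs the finite model. Sections 3 and 4 contain the two theorems. Section 5 treats normal means, where the usual factor for the number of nearest neighbors disappears. The proofs use Huber's censoring, the tilting method of Bahadur and Ranga Rao (1960), and the idea, going back to Hoeffding (1965), of improving a test by checking the fit of the empirical distribution.

## 2. NOTATION AND LEAST FAVORABLE DISTRIBUTIONS

Let $F_1,\dots,F_k$ be distributions on a measurable space $\mathcal X$, let $\mu$ be their average, and let $f_i=dF_i/d\mu$. For $0<\varepsilon_i<1$, put $\varphi_i=(1-\varepsilon_i)f_i$ and
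$$N_i=\{(1-\varepsilon_i)F_i+\varepsilon_iH:\ H\text{ any distribution on }\mathcal X\}.$$
As in Berger (1978), the $N_i$ are assumed disjoint. Equivalently, $\int\max(\varphi_i,\varphi_j)\,d\mu>1$ for $i\neq j$.

The observations $X_1,\dots,X_n$ are independent with a common distribution $G$. The action space $A$ is finite, and the loss is $L(i,a)$ when $G\in N_i$. It is measured as regret, so that $\min_aL(i,a)=0$. Rules may be randomized. $R(G,\delta)$ is the risk and $B(\gamma,\delta)$ the Bayes risk. $\Gamma$ is the set of priors with $\gamma(N_i)=\pi_i$, where $\pi_i>0$. The $\Gamma$-minimax risk is
$$V_n=\inf_\delta\sup_\Gamma B(\gamma,\delta)=\inf_\delta\sum_i\pi_i\sup_{G\in N_i}R(G,\delta).$$

Write $Pu=\int u\,dP$. The empirical distribution is $P_n$, and $g^{(n)}$ is the product density formed from $g$. The positive constants $c$ and $M$ may change from line to line but do not depend on $n$ or $G$.

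The relative entropy $D(P\|G)=P\log(dP/dG)$ is non-negative whenever $G$ has mass at most one, and it vanishes only if $P=G$. For $S\subset\{1,\dots,k\}$, let
$$D_i(P)=\inf_{G\in N_i}D(P\|G),\qquad C_S=\inf_P\max_{i\in S}D_i(P).$$
Each $D_i$ is convex. $C_S$ will be called the *radius* of $S$.

**Definition 2.1.** A bounded function $\chi$ is a *score for $i$* if $Ge^\chi\le1$ for all $G\in N_i$.

The identity $D(P\|G)=P\chi+D(P\|e^\chi G)$ and Markov's inequality show that a score satisfies
$$D_i(P)\ge P\chi,\qquad G^n(P_n\chi\ge t)\le e^{-nt}\quad(G\in N_i).\tag{2.1}$$

The first lemma is Huber's construction for a simple alternative.

**Lemma 2.1.** Let $Q$ be a distribution, and take all densities with respect to a measure dominating $Q$ and $\mu$. There is a unique $t_i\in[\varepsilon_i,1]$ for which $g=\max(\varphi_i,t_iq)$ is a probability density. Its distribution $\Pi_iQ$ is the unique minimizer of $D(Q\|\cdot)$ on $N_i$. In particular, $D_i(Q)\le\log(1/\varepsilon_i)$.

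**Proof.** The integral of $\max(\varphi_i,tq)$ is convex in $t$, is less than one at $0$, and lies between $t$ and $1-\varepsilon_i+t$. This gives $t_i$.

Let $r=q/g$, with $r=0$ where $q=0$. Then $r\le1/t_i$, with equality where $g>\varphi_i$. So every $G\in N_i$ has $Gr\le\int\varphi_ir+\varepsilon_i/t_i=\int gr=1$. Hence
$$D(Q\|G)=Q\log r+D(Q\|rG)\ge D(Q\|\Pi_iQ).$$
Equality forces $G=\Pi_iQ$ on $\{q>0\}$. Elsewhere $G\ge\Pi_iQ$, so the two are equal. ||

**Lemma 2.2.** Let $|S|\ge2$. Then $C_S>0$, and it is attained at a unique distribution $Q=Q_S$, the *center* of $S$. There are a set $T\subset S$, positive weights $s_i$ with sum one, and scores $\psi_i$ for $i\in T$, with these properties.

(a) $\Pi_iQ=e^{-\psi_i}Q$ and $Q\psi_i=C_S$, and $\sum_Ts_i\psi_i=C_S$ everywhere.

(b) For every $x$, the vector $\psi(x)$ lies in the support of its law under $Q$. Among $G\in N_i$, $\psi_i$ is stochastically largest under $\Pi_iQ$.

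(c) $Q$ has a $\mu$-density with $c\sum_Tf_i\le q\le M\sum_Tf_i$.

(d) For bounded $u$ and $\rho>0$, there are scores $\chi_i$ for $i\in T$, and $c>0$, such that $\sum_Ts_iP\chi_i\ge C_S+c$ whenever $Pu\ge Qu+\rho$.

**Proof.** First replace each $F_i$ by its image under $(f_1,\dots,f_k)$, so that the sample space is a compact simplex. The $N_i$ are then weakly compact and the $D_i$ are lower semicontinuous. So a minimizer $Q$ exists. Disjointness gives $C_S>0$.

The convex set of vectors which dominate some $(D_i(P))_{i\in S}$ misses the open orthant $\{x:x_i<C_S\text{ for all }i\}$. Separation gives a probability vector $s$ with $\sum s_iD_i(P)\ge C_S$ for all $P$. Let $T$ be its support. Then $D_i(Q)=C_S$ for $i\in T$.

Take densities with respect to $\nu=(\mu+Q)/2$, and let $g_i$ be the density of $\Pi_iQ$. For any $G_i'\in N_i$ with densities $g_i'$, the minimum over $P$ of $\sum_T s_iD(P\|G_i')$ is $-\log\int\prod_T(g_i')^{s_i}$. When finite, it is attained only at the normalized product. Therefore
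$$\int\prod_T(g_i')^{s_i}\le e^{-C_S},\qquad q=e^{C_S}\prod_Tg_i^{s_i}.\tag{2.2}$$

Suppose $\int_{\{q=0\}}\varphi_j>0$ for some $j\in T$. For $i\ne j$, replace $g_i$ by $(1-\tau)g_i+\tau(\varphi_i+\varepsilon_i)$. The integral in (2.2) becomes at least $(1-\tau)e^{-C_S}+c\tau^{1-s_j}$, a contradiction for small $\tau$. Thus $\Pi_iQ$ is equivalent to $Q$ for $i\in T$.

Put $\psi_i=\log(q/g_i)$ and $b_i=-\log t_i$. Then $\psi_i\le b_i$ and $\sum s_i\psi_i=C_S$ almost surely, so the $\psi_i$ are essentially bounded. Change $\psi$ on a $Q$-null set so that it always lies in the support of its law. The contaminating part of $\Pi_iQ$ is carried by $\{\psi_i=b_i\}$. This proves (a) and (b), and shows that $\psi_i$ is a score.

The number $\beta=\sum s_ib_i-C_S$ is positive. Otherwise every $\psi_i$ would be constant, hence zero, and $C_S$ would vanish. So at each point some $\psi_i\le b_i-\beta$, and there $g_i=\varphi_i$ almost surely. Since the $\psi_i$ are bounded, (c) follows.

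Now compose the $\mu$-densities and the $\psi_i$ with $(f_1,\dots,f_k)$ to return to $\mathcal X$. All the relations above persist, and (2.1) shows that $Q$ is still a minimizer.

For (d), partition $\mathcal X$ into sets $B_i\subset\{\psi_i\le b_i-\beta\}$ and put $u_i=u1_{B_i}/s_i$. For small $\tau>0$, the function $\psi_i+\tau u_i$ is at most $b_i$, with equality on $\{\psi_i=b_i\}$. Hence
$$\chi_i=\psi_i+\tau u_i-\log Qe^{\tau u_i}$$
is a score. Also $\sum s_i\chi_i=C_S+\tau(u-Qu)+O(\tau^2)$. This proves (d), and (d) with (2.1) proves uniqueness. ||

**Definition 2.2.** A set $T$ with $|T|\ge2$ is a *core* if every non-empty proper subset has smaller radius. For every $i\le k$, let
$$G_{iT}=\Pi_iQ_T,\qquad \mathcal M_i=\{G_{iT}:T\text{ a core}\}.$$
Equal distributions are counted once. $\Gamma^0$ is the set of priors in $\Gamma$ carried by $\bigcup\mathcal M_i$.

The sets $\mathcal M_i$ are finite and depend only on the $F_i$ and $\varepsilon_i$. Every $S$ with $|S|\ge2$ contains a core with the same radius and, by uniqueness, the same center.

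If $S$ is a core, the set $T$ in Lemma 2.2 is $S$ itself, by (2.1). Its weights and scores will be written $s_{iT}$ and $\psi_{iT}$. The vector $(\psi_{iT}-C_T)_{i\in T}$ lies in the hyperplane
$$E_T=\Big\{z:\sum_{i\in T} s_{iT}z_i=0\Big\}.$$
Its covariance $\Sigma_T$ under $Q_T$ is non-singular on $E_T$. Indeed, a second linear relation could be combined with the first to give a non-negative relation on a proper subset of $T$. By (2.1), that subset would have radius $C_T$.

For $T=\{1,2\}$, the ratio $\Lambda=e^{\psi_1-\psi_2}$ takes its largest value $c''>1$ where $\psi_1=b_1$, and its smallest value $c'<1$ where $\psi_2=b_2$. Thus
$$g_{1T}=\max(\varphi_1,\varphi_2/c''),\qquad g_{2T}=\max(\varphi_2,c'\varphi_1).\tag{2.3}$$
This is Huber's pair, and $\Lambda$ is $\varphi_2/\varphi_1$ truncated to $[c',c'']$.

The last lemma is a perturbed form of the local limit theorem of Stone (1967). Let $\mathcal H_K$ be the set of functions on $\mathbb R^d$ with Lipschitz constant at most $K$ and $0\le h(z)\le Ke^{-|z|/K}$. A law $\nu$ is *non-lattice* if $|\hat\nu(t)|<1$ for all $t\ne0$.

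**Lemma 2.3.** Let $\nu$ have compact support, mean zero and non-singular covariance $\Sigma$.

(a) Given $K$ and $\eta>0$, there are $n_0$ and a weak neighborhood of $\nu$ such that
$$(\nu')^{*n}h\le\nu^{*n}h+\eta n^{-d/2}$$
for all $n\ge n_0$, all $h\in\mathcal H_K$, and all $\nu'$ in the neighborhood which are carried by the support of $\nu$.

(b) For each $c>0$, $\int e^{-c|z|}d\nu^{*n}\asymp n^{-d/2}$.

(c) If $\nu$ is non-lattice, then $n^{d/2}\nu^{*n}h\to(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\int h$ uniformly on $\mathcal H_K$.

**Proof.** Let $\nu_n\to\nu$ be carried by the support of $\nu$, with means $m_n$. The group $J=\{t:|\hat\nu(t)|=1\}$ is discrete. For $\lambda\in J$, $e^{i\lambda\cdot z}$ is constant on the support, so $\hat\nu_n(\lambda+t)=\hat\nu(\lambda)\hat\nu_n(t)$.

For large $n$, $|\hat\nu_n|\le1-c$ on any given compact set disjoint from $J$, and $|\hat\nu_n(t)|\le e^{-c|t|^2}$ near zero. Also
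$$\hat\nu_n(t/\sqrt n)^n\,e^{-i\sqrt n\,m_n\cdot t}\to e^{-t\cdot\Sigma t/2}.$$
Suppose $h(z)=\int e^{it\cdot z}\tilde h(t)\,dt$, with $\tilde h$ smooth and compactly supported. Dominated convergence gives
$$n^{d/2}\nu_n^{*n}h=\theta_n\frac{(2\pi)^{d/2}}{(\det\Sigma)^{1/2}}\sum_{\lambda\in J}\tilde h(\lambda)\hat\nu(\lambda)^n+o(1),\qquad\theta_n=e^{-n\,m_n\cdot\Sigma^{-1}m_n/2}\le1.\tag{2.4}$$

The same estimates bound $n^{d/2}\int|\tilde h||\hat\nu_n|^n$. Apply this to the translates of one such $h\ge0$ which exceeds one on a unit cube. It follows that $\nu_n^{*n}$ gives every unit cube mass $O(n^{-d/2})$, uniformly.

The functionals $n^{d/2}\nu_n^{*n}$ are therefore uniformly bounded for the norm $\sum_{\text{cubes}}\sup|h|$. In this norm $\mathcal H_K$ is totally bounded, and convolution approximates its members by functions to which (2.4) applies. So
$$\sup_{h\in\mathcal H_K}n^{d/2}\,|\nu_n^{*n}h-\theta_n\nu^{*n}h|\to0.$$
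Since the sequence $\nu_n$ was arbitrary, (a) follows. The case $\nu_n=\nu$, $J=\{0\}$ gives (c).

The cube bound gives the upper half of (b). For the lower half, use (2.4) with $\nu_n=\nu$, $\tilde h(0)>0$ and $\tilde h=0$ on $J\setminus\{0\}$. With the cube bound, this shows that a fixed ball has mass at least $cn^{-d/2}$. ||

## 3. THE $\Gamma$-MINIMAX RISK

Following Park and Lee (2026), call $S$ *incompatible* if no action has zero loss for all $i\in S$. Assume that such a set exists, since otherwise $V_n=0$. Let
$$C=\min\{C_S:S\text{ incompatible}\}.$$
For a core $T$ of radius $C$, let $I_T=\{j\notin T:D_j(Q_T)\le C\}$. Call such a core *critical* if $T\cup I_T$ is incompatible. Every incompatible $S$ of radius $C$ satisfies $T\subset S\subset T\cup I_T$ for some critical $T$. The no-tie condition is
$$D_j(Q_T)\ne C\quad\text{for all critical }T\text{ and all }j\notin T.\tag{3.1}$$

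**Lemma 3.1.** (a) For almost every $(\varepsilon_1,\dots,\varepsilon_k)$ with disjoint $N_i$, (3.1) holds for all losses.

(b) Suppose every pair is incompatible, as in classification. Then (3.1) always holds, and the critical cores are the pairs of least radius.

**Proof.** (a) Fix $T$, $j\notin T$, and the levels other than $\varepsilon_j$. As a function of $\varepsilon_j$, $D_j(Q_T)$ is convex and non-increasing, and it tends to zero as $\varepsilon_j\to1$. So it equals $C_T$ at one point at most. That point is the infimum of the rational $\varepsilon_j$ for which $C_{T\cup\{j\}}=C_T$. This infimum is a Borel function of the other levels, because the radii are convex, hence continuous, in the levels. Fubini's theorem applies.

(b) Every core contains a pair, so a core of radius $C$ is a pair $T=\{i,j\}$. If $D_l(Q_T)\le C$ for a third index $l$, then $Q_T$ is the center of all three pairs in $\{i,j,l\}$. The three non-zero functions $\log(dQ_T/d\Pi_mQ_T)-C$, $m=i,j,l$, are then pairwise negative multiples of one another. This is impossible. ||

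Assume (3.1) from now on. For critical $T$, let $A_T$ be the set of actions with zero loss on $I_T$, and define
$$\Phi_T(y)=\min_{a\in A_T}\sum_{i\in T}L(i,a)y_i,\qquad y\in[0,\infty)^T.$$
Then
$$c\min_iy_i\le\Phi_T(y)\le M\min_iy_i.\tag{3.2}$$
The first inequality holds because $T\cup I_T$ is incompatible. For the second, fix $i\in T$ and choose $P$ with $D_j(P)<C$ for all $j\in T\setminus\{i\}$. Mixing a little of $P$ into $Q_T$ shows that $(T\cup I_T)\setminus\{i\}$ has radius less than $C$. So some action has zero loss on this set.

Put $Z_{iT}=n(P_n\psi_{iT}-C)$ for $i\in T$. For $w\in\Gamma^0$, define
$$W_n(w)=\sum_{T\text{ critical}}\int\Phi_T\big((w(G_{iT})g_{iT}^{(n)})_{i\in T}\big)\,d\mu^n=e^{-nC}\sum_{T\text{ critical}}\mathbb E_{Q_T}\Phi_T\big((w(G_{iT})e^{-Z_{iT}})_{i\in T}\big).\tag{3.3}$$
Each term is the Bayes risk of a problem with simple hypotheses, and $W_n(w)$ is concave in $w$. Let
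$$W_n=\max_{w\in\Gamma^0}W_n(w),\qquad V_n^0=\max_{w\in\Gamma^0}\inf_\delta B(w,\delta),$$
$$d=\min_{T\text{ critical}}|T|-1,\qquad a_n=n^{-d/2}e^{-nC}.$$

**Theorem 3.1.** Suppose (3.1) holds.

(a) $V_n\sim V_n^0\sim W_n\asymp a_n$.

(b) Suppose $(\psi_{iT}-C)_{i\in T}$ is non-lattice on $E_T$ under $Q_T$ for each critical $T$ of size $d+1$. Then
$$\frac{V_n}{a_n}\to\max_{w\in\Gamma^0}\sum_{\substack{T\text{ critical}\\|T|=d+1}}\kappa_T\prod_{i\in T}w(G_{iT})^{s_{iT}},\qquad\kappa_T=\frac{\int_{E_T}\Phi_T\big((e^{-z_i})_{i\in T}\big)\,dz}{(2\pi)^{d/2}(\det\Sigma_T)^{1/2}}.\tag{3.4}$$

(c) If all critical cores are pairs, then $V_n$ and $V_n^0$ both equal $W_n(1+O(e^{-cn}))$.

**Remark 3.1.** Part (c) covers every classification problem. Up to an exponentially small relative error, it expresses the $k$-hypothesis risk through the exact risks of Huber's two-hypothesis problems.

**Remark 3.2.** The rule constructed below first discards hypotheses by finitely many score tests. If the survivors still conflict, it applies a smoothed Bayes rule to the distributions $G_{iT}$ of one core. The first stage forces a contamination to imitate one member of $\mathcal M_i$ in order to do harm. This is why $\pi_i$ is divided in (3.4).

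**Proof.** Let $w_0$ spread $\pi_i$ uniformly over $\mathcal M_i$. On $E_T$, $c|z|\le\max_iz_i\le|z|$. So (3.2) and Lemma 2.3(b) give $W_n\le Ma_n$ and $W_n(w_0)\ge ca_n$.

*The lower bound.* Choose $\tau>0$ with $D_j(Q_T)<C-2\tau$ for all critical $T$ and all $j\in I_T$. Distinct critical cores have distinct centers, because $T=\{j:D_j(Q_T)=C\}$. Also $\log(q_T/g_{jT})$ is bounded above. By Chernoff bounds, there are disjoint events $\Omega_T$ with $Q_T^n(\Omega_T^c)\le Me^{-cn}$ on which
$$g_{jT}^{(n)}\ge e^{-n(C-2\tau)}q_T^{(n)},\qquad j\in I_T.$$

Let $w$ attain $W_n$, and use the prior $w'=(1-e^{-\tau n})w+e^{-\tau n}w_0$. Its Bayes risk is the integral of
$$\min_a\sum_iL(i,a)\sum_{G\in\mathcal M_i}w'(G)g^{(n)}.$$
For $a\in A_T$, the sum is at least $1-e^{-\tau n}$ times the $T$-th integrand in (3.3). That integrand is at most $Me^{-nC}q_T^{(n)}$, by (3.2). For $a\notin A_T$, the sum is at least $ce^{\tau n}e^{-nC}q_T^{(n)}$ on $\Omega_T$, which is larger for large $n$. Integration over the $\Omega_T$ gives
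$$V_n\ge V_n^0\ge W_n(1-O(e^{-cn})).\tag{3.5}$$

*Local rules.* Fix $0<\eta<1/2$. For critical $T$ and $y>0$, write $\ell_a=\sum_{i\in T}L(i,a)y_i$ and
$$\tilde\Phi_T(y)=\Big(\sum_{a\in A_T}\ell_a^{-1/\eta}\Big)^{-\eta}.$$
This function is smooth, increasing, concave, homogeneous of degree one, and at most $\Phi_T$. Let $(p_a)$ be the probability vector on $A_T$ proportional to $\ell_a^{-1/\eta}$. Then
$$\partial_i\tilde\Phi_T=\sum_ap_a^{1+\eta}L(i,a),\qquad\sum_ap_a^{1+\eta}\ge|A|^{-\eta}.$$
So choosing $a$ with probability proportional to $p_a^{1+\eta}$ has expected loss at most $|A|^\eta\partial_i\tilde\Phi_T(y)$ under $i\in T$.

Define $\tilde W_n(w)$ by (3.3) with $\tilde\Phi_T$ in place of $\Phi_T$. Let $v=(1-\eta)w^*+\eta w_0$ maximize it over $(1-\eta)\Gamma^0+\eta w_0$. The local rule $\delta_T$ makes the randomized choice just described at
$$Y_T=(v(G_{iT})e^{-Z_{iT}})_{i\in T}.$$

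Put $r_{iT}=\mathbb E_{G_{iT}}\partial_i\tilde\Phi_T(Y_T)$. The derivative of $\tilde W_n$ at $v$ with respect to the weight of $G'\in\mathcal M_i$ is the sum of the $r_{iT}$ over critical $T\ni i$ with $G_{iT}=G'$. Let $\lambda_i$ be the largest of these derivatives. Optimality of $w^*$ and Euler's identity give
$$\sum_i\pi_i\lambda_i=w^*\cdot\nabla\tilde W_n(v)\le\frac{\tilde W_n(v)}{1-\eta}\le\frac{W_n}{1-\eta}.\tag{3.6}$$

*Test functions.* On $E_T$, let
$$h_{iT}(z)=e^{-z_i}\,\partial_i\tilde\Phi_T\big((v(G_{jT})e^{-z_j})_{j\in T}\big).$$
Euler's identity, (3.2) and $v\ge\eta w_0$ give $h_{iT}\le(M/\eta)e^{-c|z|}$. Each $\log\ell_a$ is Lipschitz in $z$ with constant one, so $\log h_{iT}$ has a Lipschitz constant depending only on $\eta$. Hence all the $h_{iT}$ lie in one class $\mathcal H_K$, with $K$ independent of $n$.

For $G\in N_i$ and critical $T\ni i$, put $m=Ge^{\psi_{iT}}\le1$ and $Q'=e^{\psi_{iT}}G/m$. For every event $\Omega$,
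$$\mathbb E_G[\partial_i\tilde\Phi_T(Y_T);\Omega]=m^ne^{-nC}\,\mathbb E_{Q'}[h_{iT}(Z_T);\Omega].\tag{3.7}$$
Given finite sets $\mathcal U_T$ of bounded functions and $\rho>0$, say that $G$ *reaches* $T$ if
$$m\ge1-\rho\qquad\text{and}\qquad|Q'u-Q_Tu|\le2\rho\quad\text{for all }u\in\mathcal U_T.$$
The $\mathcal U_T$ and $\rho$ can be fixed so that the following hold for all large $n$ and all $G\in N_i$.

(i) If $G$ reaches $T$ and $T'$, then $G_{iT}=G_{iT'}$.

(ii) If $G$ reaches $T$, then $\mathbb E_G\partial_i\tilde\Phi_T(Y_T)\le r_{iT}+\eta a_n$.

For (i), choose finitely many sets $B$ whose probabilities distinguish the members of $\mathcal M_i$. Include the functions $u=e^{-\psi_{iT}}1_B$ in $\mathcal U_T$. Then $Q'u=G(B)/m$ and $Q_Tu=G_{iT}(B)$. So reaching $T$ implies $|G(B)-G_{iT}(B)|\le3\rho$, and a small $\rho$ suffices.

For (ii), include finitely many continuous functions of $(\psi_{jT})_{j\in T}$, and decrease $\rho$, so that reaching $T$ puts the $Q'$-law of $(\psi_{jT}-C)_{j\in T}$ in the neighborhood of Lemma 2.3(a). The support condition holds by Lemma 2.2(b). Then apply (3.7).

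Let $O_T$ be the event that $|P_nu-Q_Tu|<\rho$ for all $u\in\mathcal U_T$. If $G$ does not reach $T$, then either $m^n\le(1-\rho)^n$ or, by Hoeffding's inequality, $(Q')^n(O_T)\le Me^{-cn}$. In both cases (3.7) gives
$$\mathbb E_G[\partial_i\tilde\Phi_T(Y_T);O_T]\le(M/\eta)e^{-n(C+c)}.\tag{3.8}$$

*The rule.* For each $i$, form a finite list of scores. It contains $\psi_{iT}$ for every core $T\ni i$. For every critical $T\ni i$ and every $u\in\mathcal U_T$, it also contains the scores $\chi_i$ which Lemma 2.2(d) gives for $(u,\rho)$ and $(-u,\rho)$. Choose $\sigma>0$ smaller than the corresponding constants in Lemma 2.2(d) and smaller than every positive difference $C_S-C$.

Discard hypothesis $i$ if $P_n\chi\ge C+\sigma$ for some $\chi$ in its list. Let $S$ be the set of survivors. If some action has zero loss on $S$, take it. Otherwise choose a core $T\subset S$ with $C_T=C_S$ and use $\delta_T$.

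This last step is well defined. No member of $T$ was discarded, so
$$C\le C_T=\sum_{i\in T}s_{iT}P_n\psi_{iT}<C+\sigma.$$
Hence $C_T=C$, $S\subset T\cup I_T$, and $T$ is critical. By Lemma 2.2(d), the survival of $T$ also implies that $O_T$ has occurred.

Let $G\in N_i$. By (2.1), $i$ is discarded with probability at most $Me^{-n(C+\sigma)}$. If $i$ survives, a loss can occur only when some $\delta_T$ with $i\in T$ is used. By (i), the $r_{iT}$ of the cores which $G$ reaches have sum at most $\lambda_i$. So (ii) and (3.8) give
$$R(G,\delta)\le|A|^\eta(\lambda_i+2^k\eta a_n)+(M/\eta)e^{-n(C+c)},\tag{3.9}$$
where $c$ and $M$ may depend on the $\mathcal U_T$ and $\rho$. Combine this with (3.6), let $n\to\infty$, and then let $\eta\to0$. The result is $\limsup V_n/W_n\le1$. With (3.5), this proves (a). If $\eta$ tends to zero slowly enough with $n$, the rules attain $V_n(1+o(1))$.

*Parts (b) and (c).* A translation within $E_T$ shows that
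$$\int_{E_T}\Phi_T\big((y_ie^{-z_i})_i\big)\,dz=\prod_iy_i^{s_{iT}}\int_{E_T}\Phi_T\big((e^{-z_i})_i\big)\,dz.$$
For $y\in[0,1]^T$ the integrands lie in one class $\mathcal H_K$. So (b) follows from Lemma 2.3(c). Larger cores contribute $o(a_n)$.

If $T$ is a pair, concavity and homogeneity make $\partial_i\tilde\Phi_T(Y_T)$ a non-decreasing function of $Z_{iT}$. By the stochastic ordering in Lemma 2.2(b), (ii) then holds for every $G\in N_i$, without the term $\eta a_n$. Only (i) constrains the $\mathcal U_T$ and $\rho$, so the constants in (3.9) do not depend on $\eta$. Taking $\eta=e^{-cn/2}$ proves (c). ||

**Example 3.1.** The theorem can fail at a tie. Let $T=\{1,2\}$, and let $F_3$ be the point mass at a point $x_0$ which $F_1$ and $F_2$ do not charge. Take $\varepsilon_1,\varepsilon_2$ small and $\varepsilon_3=e^{-C_T}$. Let action $j$ lose one unit exactly when hypothesis $j$ is true. Then $D_3(Q_T)=C_T=C$, and a Bayes risk is the integral of the least of three weighted likelihoods.

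For priors in $\Gamma^0$, bound this by a sum over triples of atoms. If the first two atoms are not Huber's pair, the proof of Lemma 2.2(d) or Hölder's inequality shows that the inequality in (2.2) is strict. If they are Huber's pair, their minimum is at most $e^{-nC}q_T^{(n)}$, and this has overlap $O(e^{-n(C+c)})$ with any third atom other than $G_{3T}$. So for large $n$,
$$V_n^0\le e^{-nC}\,\mathbb E_{Q_T}\min(e^{-Z_{1T}},e^{-Z_{2T}},\pi_3)+o(a_n)\le M\sqrt{\pi_3}\,a_n.$$
Now move mass $1/n$ proportionally from the contaminations of $G_{1T}$ and $G_{2T}$ to $x_0$, and keep $G_{3T}$. Samples containing $x_0$ exactly once contribute at least
$$ce^{-nC}\,\mathbb E_{Q_T}\min(\pi_1e^{-Z_{1T}},\pi_2e^{-Z_{2T}},n\pi_3),$$
with $Z_T$ computed from $n-1$ observations. For large $n$ this is at least $c\min(\pi_1,\pi_2)a_n$. The constants do not depend on $\pi$, so $V_n/V_n^0$ does not tend to one when $\pi_1=\pi_2$ and $\pi_3$ is small.

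## 4. NON-ROBUSTNESS OF BAYES RULES

The results of Huber and Berger suggest that the screening stage might be avoided by using the Bayes rule of a suitably enlarged finite model. In general this is impossible, even if the model may change with $n$.

In this section the loss is 0-1, $k\ge3$, and all $\varepsilon_i$ equal $\varepsilon$. Let
$$\bar B(\delta)=\sum_i\pi_i\sup\{R(G,\delta):G\in N_i,\ G\ll\mu\}\le\sup_\Gamma B(\gamma,\delta).$$

**Theorem 4.1.** Suppose that the $F_i$ are equivalent, all $\log(f_i/f_j)$ lie in $L^2(\mu)$, $f_2/f_1$ has a continuous distribution, and $f_3/(f_1+f_2)$ is essentially unbounded. There is an $\varepsilon_0>0$, depending only on $F_1$ and $F_2$, such that the following holds whenever $\varepsilon<\varepsilon_0$ and $\{1,2\}$ is critical.

For every $K$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every Bayes rule $\delta$ for every prior in $\Gamma$ carried by at most $K$ distributions satisfies
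$$\bar B(\delta)\ge e^{cn}V_n.$$

**Remark 4.1.** The proof shows that a Bayes rule can separate hypotheses 1 and 2 at the right rate only by using Huber's pair. But a small fraction of outliers in the tail of $F_3$ removes that pair from the posterior.

**Proof.** Let $Q$, $q$, $\psi_i$, $g_i$ and $\Lambda$ refer to the core $\{1,2\}$.

*Step 1. Huber's pair is rigid.* It will be shown that, for small $\varepsilon$,
$$u_i\ge\varphi_i,\quad\int u_i\,d\mu\le1\ \ (i=1,2),\quad\log(u_2/u_1)\in\operatorname{span}(1,\log\Lambda)\quad\Longrightarrow\quad u_1=g_1.\tag{4.1}$$
For $z=x_1+x_2\log\Lambda$, with $x_1,x_2$ real, let
$$J(z)=\int\big[\max(\varphi_1,\varphi_2e^{-z}/\Lambda)+\max(\varphi_2,\varphi_1\Lambda e^z)\big]\,d\mu.$$
This is convex, and $J(0)=2$ by (2.3). Let $U=\{f_2/f_1>c''\}$ and $U'=\{f_2/f_1<c'\}$. The derivative of $J$ at zero in the direction $z$ is
$$\int_{(U\cup U')^c}(\varphi_1z^-+\varphi_2z^+)\,d\mu-\int_U\frac{z\varphi_2}{c''}\,d\mu+\int_{U'}c'z\varphi_1\,d\mu.\tag{4.2}$$
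The last two terms have total size at most $(|x_1|+|x_2|)(F_2(U)+F_1(U'))$.

Since $\int(f_2/c''-f_1)^+d\mu=\varepsilon/(1-\varepsilon)$, $c''$ tends to the essential supremum of $f_2/f_1$ as $\varepsilon\to0$. This ratio has no atoms, so $F_2(U)\to0$. Likewise $F_1(U')\to0$. The first term of (4.2) stays above $c(|x_1|+|x_2|)$, because $1$ and $\log(f_2/f_1)$ are linearly independent on a fixed subset of $(U\cup U')^c$.

Thus, for $\varepsilon<\varepsilon_0$, $J(z)>2$ unless $z=0$. Under the hypotheses of (4.1), $z=\log(u_2/(u_1\Lambda))$ satisfies $J(z)\le\int(u_1+u_2)\,d\mu\le2$. So $z=0$, and $u_1\ge\max(\varphi_1,\varphi_2/\Lambda)=g_1$. This proves (4.1).

*Step 2. A limiting model.* By Theorem 3.1, $V_n\le Me^{-nC}$. If the present theorem is false, then along a subsequence there are priors $\gamma_n$ with at most $K$ atoms whose Bayes rules satisfy
$$\bar B(\delta_n)\le e^{-nC+o(n)}.\tag{4.3}$$
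Along a further subsequence, the atoms can be indexed by a fixed finite set, each index $\alpha$ belonging to a fixed class $i$.

Let $g_{\alpha n}$ be the density of the absolutely continuous part of atom $\alpha$, and let $v_{\alpha n}=\log(g_{\alpha n}/q)$. These functions lie in the set
$$\{v:\ v\ge\log(\varphi_i/q),\ Qe^v\le1\}.$$
This set is closed and convex in $L^2(Q)$. It is bounded by Lemma 2.2(c) and the $L^2$ assumption. So it may be assumed that $v_{\alpha n}\to v_\alpha$ weakly, where $u_\alpha=qe^{v_\alpha}$ satisfies $u_\alpha\ge\varphi_i$ and $\int u_\alpha\,d\mu\le1$. It may also be assumed that $-n^{-1}\log\gamma_n(\alpha)\to\beta_\alpha\in[0,\infty]$. Some index $\alpha_3$ in class 3 has $\beta_{\alpha_3}=0$.

Call a vector $\beta'$, with entries in $[0,\infty]$ and minimum zero, *valid* if it has this property. Whenever $i\in\{1,2\}$, $dP/dQ$ is bounded and $D_i(P)<C$, the maximum of $Pv_\alpha-\beta'_\alpha$ is attained at some index in class $i$.

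The vector $\beta$ is valid. By Chebyshev's inequality,
$$n^{-1}\log\big(\gamma_n(\alpha)g_{\alpha n}^{(n)}/q^{(n)}\big)\to Pv_\alpha-\beta_\alpha$$
in $P^n$-probability. If the maximum were not attained in class $i$, $\delta_n$ would reject $i$ with $P^n$-probability tending to one. A change of measure and the law of large numbers would then give $R(\Pi_iP,\delta_n)\ge e^{-nD_i(P)-o(n)}$, contrary to (4.3).

*Step 3. Outliers remove Huber's distribution.* Since $g_1\le f_1+f_2$, the set $\{\log(\varphi_3/g_1)\ge m^2\}$ has positive measure for every $m\ge2$. Let $\nu_m$ be $Q$ conditioned on this set. Define
$$\beta_\alpha^m=\frac{\beta_\alpha-\nu_mv_\alpha/m}{1-1/m}+\text{constant},$$
with the constant chosen to make the minimum zero. Let $\beta'$ be a subsequential limit as $m\to\infty$.

If $D_i(P)<C$, then $D_i((1-1/m)P+\nu_m/m)<C$ for large $m$, because $D_i$ is convex and bounded. Validity of $\beta$ at this mixture says that the maximum of $Pv_\alpha-\beta^m_\alpha$ is attained in class $i$. Hence $\beta'$ is valid. If $u_\alpha=g_1$, then
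$$\beta^m_\alpha\ge\beta^m_\alpha-\beta^m_{\alpha_3}\ge\nu_m\log(\varphi_3/g_1)/m\ge m.$$
Therefore
$$u_\alpha=g_1\quad\text{implies}\quad\beta'_\alpha=\infty.\tag{4.4}$$

*Step 4. The contradiction.* Call $\alpha$ *active* if it maximizes $Qv_\alpha-\beta'_\alpha$. Let $h$ be bounded with $Qh=0$, and let $P=(1+\tau h)Q$. For $i=1,2$,
$$D_i(P)\le D(P\|Q)+P\psi_i=C+\tau Q(h\psi_i)+O(\tau^2).$$
Apply validity for small $\tau>0$. The maximum of $Q(hv_\alpha)$ over active indices is attained in class 1 if $Q(h\psi_1)<0$. By Lemma 2.2(a), it is attained in class 2 if $Q(h\psi_1)>0$. If $Q(h\psi_1)=0$, perturbing $h$ by small multiples of $\psi_1-C$ shows that it is attained in both classes.

So the vector space of bounded $h$ orthogonal to $1$ and $\psi_1$ is covered by the finitely many subspaces
$$\{h:Q(h(v_{\alpha_2}-v_{\alpha_1}))=0\},$$
where $\alpha_1$ and $\alpha_2$ are active in classes 1 and 2. A real vector space is not a finite union of proper subspaces. Hence, for one such pair,
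$$v_{\alpha_2}-v_{\alpha_1}\in\operatorname{span}(1,\psi_1)=\operatorname{span}(1,\log\Lambda).$$
By (4.1), $u_{\alpha_1}=g_1$. By (4.4), $\alpha_1$ cannot be active. ||

**Corollary 4.1.** Under the conditions of Theorem 4.1, for every $K$ and all large $n$, no prior $\gamma\in\Gamma$ carried by at most $K$ distributions has $\inf_\delta B(\gamma,\delta)=V_n$.

**Proof.** Suppose $\gamma$ is such a prior, and let the finite measure $\nu$ dominate $\mu$ and the atoms of $\gamma$. Take rules whose maximum Bayes risks tend to $V_n$, and let $\delta$ be a weak* cluster point in $L^\infty(\nu^n)$. Then $B(\gamma,\delta)\le V_n$ and $\bar B(\delta)\le V_n$. So $\delta$ is Bayes for $\gamma$, contrary to Theorem 4.1. ||

## 5. NORMAL MEANS

Let $F_i=N(\theta_i,I)$ on $\mathbb R^p$, with a common level $\varepsilon$. Join $i$ and $j$ by an edge if $|\theta_i-\theta_j|$ is the least distance between two means. Let $e_n$ be the error probability of Huber's minimax test for one such pair.

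**Corollary 5.1.** For 0-1 loss,
$$\frac{V_n}{e_n}\to\max\Big\{\sum_{\text{edges }\{i,j\}}2\sqrt{w_{ij}w_{ji}}:\ w_{ij}\ge0,\ \sum_jw_{ij}\le\pi_i\Big\}.\tag{5.1}$$
The limit is at most one. It equals one if the graph is regular and $\pi$ is uniform. If $k\ge3$ and $\varepsilon$ is small, the conclusions of Theorem 4.1 and Corollary 4.1 hold.

**Proof.** Multiplying an observation by $t<1$ and adding $N(0,(1-t^2)I)$ noise maps the neighborhoods into those for the means $t\theta_i$. It strictly decreases every finite, non-zero relative entropy. So the radius of a pair increases strictly with its distance, and the critical pairs are the edges.

By symmetry the weights $s_{iT}$ are $1/2$. The scores are non-lattice, since their laws have an absolutely continuous part. For $T=\{i,j\}$, the contamination in $G_{iT}$ occupies a half-space with normal $\theta_j-\theta_i$. So different edges at $i$ give different distributions. Now (5.1) follows by applying (3.4) both to this problem and to a single pair. The next two claims follow from $2\sqrt{ww'}\le w+w'$, with equality when $w=w'$.

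Finally, let $\{1,2\}$ be an edge. Then $\theta_3$ is not on the segment joining $\theta_1$ and $\theta_2$, so $f_3/(f_1+f_2)$ is unbounded. ||

Without contamination the corresponding ratio tends to $\sum_{\text{edges}}2\sqrt{\pi_i\pi_j}$. For a uniform prior, this is the average number of nearest neighbors. With contamination, choosing among $k$ means is asymptotically no harder than testing the closest two.

**Example 5.1.** Berger's Example 4.1 has means $-1,0,1$ and prior $(.3,.4,.3)$. The neighborhoods are disjoint for $\varepsilon<.276$. For all these levels,
$$V_n/e_n\to4\sqrt{.06}=.980.$$
The maximizing prior divides the middle probability equally between a contamination on the left and one on the right. Placing it all on one side gives only $2\sqrt{.12}=.693$.

The range of Theorem 4.1 can be made explicit here. The derivative (4.2) is convex and even in $x_1$, and it is positive at $z=\pm1$ and $z=-\log\Lambda$. So only $z=\log\Lambda$ needs checking. With $b=\log c''$ and $Y\sim N(\tfrac12,1)$, the requirement is
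$$\mathbb E[Y;\,0<Y<b]>be^{-b}\,\mathbb P(Y>b).$$
At $b=1$ the two sides are $.191$ and $.114$, and $\varepsilon=.0446$. For larger $b$ the left side increases and the right side decreases. Thus, for $\varepsilon\le.04$, four distributions determine the $\Gamma$-minimax risk asymptotically, yet no Bayes rule for a bounded number of distributions attains its exponent.

**Example 5.2.** Let the $\theta_i$ be a common multiple of the coordinate vectors in $\mathbb R^k$. A subset of $r<k$ hypotheses is to be selected, with unit loss if the true one is omitted. The prior is uniform. The incompatible sets are those with more than $r$ elements.

By uniqueness, $Q_S$ is invariant under permutations of $S$. No $f_j$ is bounded by a multiple of the sum of the others. So Lemma 2.2(c) shows that every $S$ with $|S|\ge2$ is a core, and that the $G_{iT}$ with $T\ni i$ are distinct. The critical cores are therefore the sets of size $r+1$, each $I_T$ is empty, and $s_{iT}=1/(r+1)$.

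Where the $f_i$, $i\in T$, are nearly equal, no score is truncated and the score vector is an affine function of $x$ of rank $r$. So it is non-lattice. The inequality of the arithmetic and geometric means evaluates (3.4), and
$$V_n\sim\frac{\kappa_T}{r+1}\,n^{-r/2}e^{-nC}.$$
Neither $C$ nor $\kappa_T$ depends on $k$. Selecting $r$ hypotheses out of any number is asymptotically as hard as selecting $r$ out of $r+1$.
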